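# Hybrid Voltage Control on Linearized Radial Feeders: Instability Under Partial Outages and a Schedule-Independent Redesign

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid voltage control (HVC) scheme of Liu, Shi and Zhu freezes the variables of buses that cannot communicate, and it treats a total communication outage as the worst case. This paper asks whether that is so, for a linearized radial feeder under constant loading. It is not. For all step-sizes covered by the synchronous convergence theorem, one non-leaf bus that communicates rarely enough makes the multipliers grow exponentially from all initial values outside a slab. The downstream inverters then jump between their limits. At a nondegenerate optimum, an explicit scalar gain gives the threshold for local instability. We then make two local changes that turn HVC into a descent method on one strongly convex potential. The modified controller converges under every pattern of link failures, throughout the synchronous step-size range. Its limit is the HVC optimum whenever every link and every bus operates infinitely often. An extension tolerates unbounded delays and one-way packet losses.

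## I. Introduction

Inverters can regulate the voltage of a distribution network by adjusting their reactive power (VAR) outputs. Purely local rules need no communication, but they minimize only a weighted voltage mismatch [2]. The HVC design of Liu, Shi and Zhu [1] adds a layer of multipliers that neighboring buses exchange. In its asynchronous version (A-HVC), a bus that cannot communicate freezes its multiplier and its voltage estimate, while its inverter keeps responding to the measured voltage. Convergence is proved in [1] for perfect communication, and a total outage is regarded as the worst case. Under a lasting total outage, A-HVC reduces to a convergent local controller. Can some communication be worse than none? If so, can the controller be changed so that this does not happen?

The closest analyses restrict the communication pattern. Wang et al. [3] prove almost sure convergence of a related primal-dual controller with separable costs. They assume uniformly random activation and bounded delays, and their relaxation parameter shrinks with the delay bound. The dual method of Magnússon, Qu and Li [4] also needs bounded delays, with a step-size inversely proportional to the bound. Hendrickson and Hale [5] allow unbounded primal delays in a regularized primal-dual method. They require diagonal dominance and agreement on the dual variables, and their error bound has a nonzero offset.

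It is classical that stale information can destabilize an iteration [6]. It is also known that dual block ascent can minimize sums of local functions over unreliable networks [7], [8]. The latter results do not cover HVC, whose inverters are coupled through the grid in a feedback loop that keeps running during an outage.

This paper makes three contributions, all for the linearized model with constant loading.

1. One sufficiently slow non-leaf bus destabilizes A-HVC, for every importance factor and all step-sizes allowed in [1]. We also find the local stability threshold at every nondegenerate optimum (Theorem 1).
2. When the VAR limits are slack, recurring total outages cause a second instability for an explicit range of parameters (Theorem 2).
3. A modified controller removes both instabilities and keeps the whole synchronous step-size range. Its error contracts by a fixed factor over each interval in which every link and bus operates, however long that interval is (Theorem 3).

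To our knowledge, the third result is the first convergence guarantee for a hybrid controller whose step-sizes do not depend on the communication pattern.

Section II describes the model, and Section III proves the instability results. Section IV develops the modified controller. Section V applies the criteria to uniform feeders, including the test feeder of [1], and Section VI concludes.

## II. System Modeling and Problem Statement

Consider a radial feeder with buses $\mathcal N=\{1,\dots,N\}$, $N\ge2$, joined to the substation by one line. Line $(i,j)$ has reactance $x_{ij}>0$. The set $\mathcal N_j$ consists of $j$ and its neighbors in $\mathcal N$.

Let $B$ be the reduced Laplacian with weights $1/x_{ij}$. Let $\eta$ and $L$ be its smallest and largest eigenvalues, and put $X=B^{-1}$. The entry $X_{jl}$ is the total reactance shared by the paths from the substation to $j$ and to $l$. For adjacent $i,j\in\mathcal N$, the Rayleigh quotient of $e_i-e_j$ gives

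$$L\ge 2/x_{ij}. \tag{1}$$

The VAR outputs $q$ lie in a compact box $\mathcal Q$, with projection $\mathcal P$. The measured voltage is $\tilde v=X(q+w)$. As in the static setting of [1], the loading $w$ is constant and bus $j$ knows $w_j$. Given a target profile $\mu$ and an importance factor $\gamma>0$, the HVC problem is

$$\min_{q\in\mathcal Q}\ \tfrac12\|\tilde v-\mu\|^2+g(q),\qquad g(q):=\tfrac\gamma2\|\tilde v-\mu\|_B^2,$$

where $\|y\|_B^2=y^\top By$. The gradient $\nabla g(q)=\gamma(\tilde v-\mu)$ is measured locally, and $\nabla^2g=\gamma X$. The unique optimum and its multiplier satisfy, for every $t>0$,

$$v^\star=\mu-B\lambda^\star,\qquad Bv^\star=q^\star+w,\qquad q^\star=\mathcal P\{q^\star-t(\nabla g(q^\star)-\lambda^\star)\}. \tag{2}$$

Let $\mathcal A_k$ be the set of buses active at iteration $k$. A-HVC [1, Algorithm 1] consists of the following steps.

**(S1)** $v_j^{k+1}=\mu_j-(B\lambda^k)_j$ for $j\in\mathcal A_k$.

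**(S2)** $q^{k+1}=\mathcal P\{q^k-\alpha(\nabla g(q^k)-\lambda^k)\}$.

**(S3)** $\lambda_j^{k+1}=\lambda_j^k+\beta(Bv^{k+1}-q^{k+1}-w)_j$ for $j\in\mathcal A_k$.

Inactive buses keep their $v_j$ and $\lambda_j$. Put $\tau:=(L+\eta)/\gamma$. When all buses are always active, [1, Theorem 1] gives $q^k\to q^\star$ provided that

$$0<\alpha<\frac{2}{\gamma(L^{-1}+\eta^{-1})},\qquad 0<\beta<\frac{2}{L^2+\tau}. \tag{3}$$

When no bus is ever active, (S2) is gradient projection on $g(q)-q^\top\lambda^0$, which also converges under (3). We study the patterns between these two extremes.

Call the optimum *nondegenerate* if $\lambda_j^\star\ne\nabla_jg(q^\star)$ at every inverter that is at a limit. Its *free set* consists of the inverters strictly inside their limits.

## III. Instability of the Freezing Strategy

### A. One Slow Bus

Fix a bus $c$ and put $S=\mathcal N\setminus\{c\}$. In the *slow schedule of period $T$*, the buses of $S$ are always active, and $c$ is active exactly when $T$ divides $k$.

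Write $d=B_{cc}$ and $b=B_{Sc}$. For $F\subseteq\mathcal N$, let $K$ be the $N\times N$ matrix that equals $(\gamma X_{FF})^{-1}$ on $F\times F$ and zero elsewhere. Define

$$G:=B_{SS}^2+K_{SS},\qquad \Gamma(F):=b^\top G^{-1}b.$$

Let $h=Xe_c/X_{cc}$. Then $h>0$, and $h_j=1$ at $c$ and at every bus downstream of $c$. Since $(Bh)_S=0$, we have $B_{SS}^{-1}b=-h_S$. Therefore

$$\Gamma(\emptyset)=\|h_S\|^2\ \ge\ \text{the number of buses downstream of }c. \tag{4}$$

**Theorem 1.** *Let $\alpha,\beta$ satisfy (3), and run A-HVC under the slow schedule.*

*(a) Suppose that $c$ has a downstream bus. For every sufficiently large $T$ there are $\psi\ne0$ and $C>0$, independent of $w$ and $\mathcal Q$, with the following property. If*

$$|\psi^\top(\lambda^0-\lambda^\star)|>C\operatorname{diam}\mathcal Q,$$

*then $\|\lambda^{nT}\|$ grows exponentially in $n$. For large $n$, the inverters downstream of $c$ are all at their upper limits at iteration $nT+1$ for one parity of $n$, and all at their lower limits for the other parity.*

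*(b) Suppose that the optimum is nondegenerate with free set $F$. If $\Gamma(F)>1$, it is unstable for all sufficiently large $T$. If $\Gamma(F)<1$ and $\beta$ is sufficiently small, it is locally exponentially stable for all sufficiently large $T$.*

The proof uses the following linear system for deviations from the optimum, in which $\delta q$ vanishes outside $F$:

$$\begin{aligned}
\delta v_j^+&=-(B\,\delta\lambda)_j, && j\in\mathcal A_k,\\
\delta q_F^+&=\delta q_F-\alpha(\gamma X_{FF}\,\delta q_F-\delta\lambda_F),\\
\delta\lambda_j^+&=\delta\lambda_j+\beta(B\,\delta v^+-\delta q^+)_j, && j\in\mathcal A_k.
\end{aligned} \tag{5}$$

The entries $\delta v_S$ are overwritten at every iteration, so the state is $s=(\delta q_F,\delta\lambda,\delta v_c)$. Let $\Phi_T$ be the map over one period, beginning with the iteration in which $c$ is active.

**Lemma 1.** *Under (3), $\Phi_T$ converges to a matrix $\Phi_\infty$ as $T\to\infty$. Write $\Gamma=\Gamma(F)$.*

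*(i) If $\Gamma>1$, or if $F=\emptyset$ and $\Gamma\ge1$, then $\Phi_\infty$ has a simple real eigenvalue below $-1$. Its other eigenvalues lie in the open unit disk.*

*(ii) If $\Gamma<1$ and $\beta$ is sufficiently small, all eigenvalues of $\Phi_\infty$ lie in the open unit disk.*

*Proof.* We first show that the rest of the network settles while $c$ is silent. During this time $\ell:=\delta\lambda_c$ and $a:=\delta v_c$ are constant. The homogeneous dynamics of $x=\delta q_F$ and $y=\delta\lambda_S$ are

$$x^+=x-\alpha(Dx-E^\top y),\qquad y^+=y-\beta(B_{SS}^2y+Ex^+),$$

where $D=\gamma X_{FF}$ and $E$ is the $S\times F$ submatrix of the identity. With bars denoting the means of old and new values, these equations read

$$P\begin{bmatrix}x^+-x\\ y^+-y\end{bmatrix}=\begin{bmatrix}-D\bar x+E^\top\bar y\\ -B_{SS}^2\bar y-E\bar x\end{bmatrix},\qquad 
P:=\frac12\begin{bmatrix}\frac2\alpha I-D&E^\top\\ E&\frac2\beta I-B_{SS}^2\end{bmatrix}.$$

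By (3), $2/\alpha-\|D\|>\gamma/L$ and $2/\beta-\|B_{SS}^2\|>L/\gamma$. Since $\|E\|\le1$, it follows that $P\succ0$. One iteration changes $\|(x,y)\|_P^2$ by

$$-2\left(\bar x^\top D\bar x+\bar y^\top B_{SS}^2\bar y\right).$$

This is negative unless $\bar x$ and $\bar y$ vanish, which forces $x$ and $y$ to vanish. Hence the state converges to the unique rest state with the given $(\ell,a)$. So $\Phi_\infty$ exists, and its nonzero eigenvalues are those of its restriction to the plane of rest states.

Next we compute this restriction. Put

$$M:=B_{\mathcal NS}B_{S\mathcal N}+K\succeq0,\qquad \xi:=b^\top G^{-1}M_{Sc},\qquad m:=M_{cc}-M_{cS}G^{-1}M_{Sc}.$$

Here $M_{SS}=G$, so $m\ge0$. At a rest state, $\delta q=K\delta\lambda$ and $B\delta v-\delta q=-M\delta\lambda+aBe_c$. The rows of the latter vector in $S$ vanish, so

$$\delta\lambda_S=G^{-1}(ab-\ell M_{Sc}). \tag{6}$$

An iteration with $c$ active leaves $\delta q$ and $\delta v_S$ unchanged and gives

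$$a^+=-(d-\xi)\ell-\Gamma a,\qquad \ell^+=\ell+\beta(-m\ell-\xi a+da^+). \tag{7}$$

The characteristic polynomial $\chi$ of this $2\times2$ map satisfies

$$\begin{aligned}
\chi(1)&=\beta\left[m(1+\Gamma)+(d-\xi)^2\right],\\
\chi(0)&=-\Gamma+\beta m\Gamma-\beta\xi(d-\xi),\\
\chi(-1)&=(1-\Gamma)(2-\beta m)-\beta(d^2-\xi^2).
\end{aligned}$$

The vector $u$ with $u_c=1$ and $u_S=-G^{-1}M_{Sc}$ has $u^\top Mu=m$ and $(Bu)_c=d-\xi$. Thus $m+(d-\xi)^2=u^\top(B^2+K)u>0$, and so $\chi(1)>0$.

If $\Gamma<1$ and $\beta$ is small, then also $\chi(-1)>0$ and $|\chi(0)|<1$. Both roots then lie in the open unit disk, which proves (ii).

For (i), it suffices to show that $\chi(-1)<0$. We bound $\xi$ in two cases.

- If $c\in F$ or $F=\emptyset$, then $(Kh)_S=0$. Hence $(Mh)_S=0$ and $u=h$. It follows that $\xi=-b^\top h_S=d-1/X_{cc}\in[0,d)$.
- If $c\notin F$, then $M_{Sc}=B_{SS}b$. The Cauchy–Schwarz inequality and $G\succeq B_{SS}^2$ give $\xi^2\le\Gamma\|b\|^2\le\Gamma d^2$.

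For $\Gamma>1$, both cases give $\xi^2\le\Gamma d^2$. Therefore

$$\chi(-1)\le(1-\Gamma)\left[2-\beta(m+d^2)\right]<0,$$

because $m+d^2\le(B^2+K)_{cc}\le L^2+L/\gamma<2/\beta$. For $F=\emptyset$ and $\Gamma=1$, we have $\chi(-1)=-\beta(d^2-\xi^2)<0$. ∎

*Proof of Theorem 1.* Near a nondegenerate optimum, one iteration places the inverters outside $F$ at their limits, and the projection is inactive on $F$. The subsequent local dynamics are exactly (5). Part (b) follows from Lemma 1 and the continuity of eigenvalues.

For (a), treat $q^{k+1}-q^\star$ as an input of norm at most $\operatorname{diam}\mathcal Q$. The state $s_n=(\delta\lambda^{nT},\delta v_c^{nT})$ then obeys

$$s_{n+1}=\Phi_Ts_n+f_n,\qquad \|f_n\|\le C_T\operatorname{diam}\mathcal Q,$$

where $\Phi_T$ corresponds to $F=\emptyset$. By (4) and Lemma 1, for large $T$ this matrix has a simple real eigenvalue $\zeta_T<-1$, and its other eigenvalues lie in the open unit disk.

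Let $u_T$ and $\psi$ be the right and left eigenvectors for $\zeta_T$, with $\psi^\top u_T=1$. The first iteration overwrites $\delta v_c$, so $\psi$ involves only $\delta\lambda$. The stable components of $s_n$ remain bounded, and hence

$$\zeta_T^{-n}s_n\ \to\ \Big(\psi^\top s_0+\sum_{i\ge0}\zeta_T^{-i-1}\psi^\top f_i\Big)u_T.$$

The coefficient is nonzero when $|\psi^\top s_0|>\|\psi\|C_T\operatorname{diam}\mathcal Q/(|\zeta_T|-1)$.

It remains to find the signs of $u_T$. After normalization, it converges to the eigenvector of $\Phi_\infty$ with eigenvalue $\zeta<-1$. For $F=\emptyset$ we have $m=0$, so (7) gives $(\zeta-1)\ell=\beta(d\zeta-\xi)a$. Thus $a\ne0$, and we may take $a=1$. Then

$$\ell=\beta\,\frac{d|\zeta|+\xi}{|\zeta|+1}<\beta d<\frac2L.$$

By (6), $\delta\lambda_S=\ell h_S-B_{SS}^{-1}h_S$, and $B_{SS}^{-1}$ is entrywise nonnegative. Let $j$ be downstream of $c$. Then $h_j=1$, and $(B_{SS}^{-1})_{jj}$ is the reactance of the path from $c$ to $j$. This reactance is at least $2/L$ by (1), so $\delta\lambda_j<0$.

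For large $T$, all downstream multipliers therefore grow like $\zeta_T^n$ with a common sign. The other terms in (S2) are bounded, which gives the stated saturation. ∎

**Remark 1** (Random activation). Periodicity is not essential. Suppose that, after iteration $0$, bus $c$ is active independently with a small probability. Sample the state at its activations. The gaps $T_n$ are independent geometric variables, and $\|f_n\|=O(T_n)$. Thus $\mathbb Es_{n+1}=(\mathbb E\Phi_{T_n})\mathbb Es_n+O(1)$. As the probability tends to zero, $\mathbb E\Phi_{T_n}\to\Phi_\infty$. For a non-leaf bus $c$, the same argument shows that the mean of $s_n$ grows exponentially from outside a slab.

**Remark 2** (Role of the importance factor). We have $y^\top Ky=\max\{2y^\top q-\gamma q^\top Xq\}$, where $q$ ranges over vectors supported on $F$. Hence $\Gamma(F)$ is nondecreasing in $\gamma$, and it cannot decrease when more inverters saturate. A large $\gamma$, which [1] recommends for total outages, thus favors instability under partial ones.

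### B. Recurring Total Outages

A small $\gamma$ exposes a different mechanism. During an outage the inverters catch up with the frozen multipliers. When communication resumes, the multipliers overshoot before the inverters can react.

**Theorem 2.** *Suppose that $q^\star$ is interior to $\mathcal Q$, that $\alpha,\beta>0$, and that $B$ has an eigenvalue $\sigma$ with*

$$\gamma\sigma\le\tfrac12,\qquad \beta\sigma<2\gamma,\qquad \beta\sigma^2\ge48\,\alpha\gamma^2. \tag{8}$$

*Then there is an $n$ such that, for all sufficiently large $T$, the optimum is unstable under the schedule that alternates $n$ fully active iterations with $T$ iterations of total outage.*

The second condition in (8) follows from (3).

*Proof.* Let $u$ be an eigenvector for $\sigma$, and take $\delta q=(\sigma/\gamma)xu$ and $\delta\lambda=yu$. Put $\alpha'=\alpha\gamma/\sigma$ and $\beta'=\beta\sigma/\gamma$. Then $48\alpha'\le\beta'<2$ and $\beta\sigma^2\le\beta'/2$. Near the optimum, an active iteration is

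$$x^+=(1-\alpha')x+\alpha'y,\qquad y^+=y-\beta\sigma^2y-\beta'x^+.$$

During an outage, $y$ is constant and $x\to y$. Let $(x_n,y_n)$ denote the active iterates of this linear recursion from $(1,1)$. As $T\to\infty$, the period map converges to a map with eigenvector $(1,1)$ and eigenvalue $y_n$. It suffices to find $n$ with $|y_n|>1$.

Suppose instead that $|y_n|\le1$ for all $n$. Then $|x_n|\le1$ and $x_n\ge1-2\alpha'n$. Summing the $y$-updates gives

$$y_n\le1-\beta'n\left[\tfrac12-\alpha'(n+1)\right].$$

For $n=\lfloor1/(4\alpha')\rfloor-1$, this yields

$$y_n\le1-\frac{\beta'n}{4}<1-\frac{\beta'}{16\alpha'}+\frac{\beta'}2<-1,$$

a contradiction. ∎

## IV. Monotone Hybrid Voltage Control

In both instabilities, a bus adjusts its multiplier against a quantity that has not yet responded. This quantity is a neighbor's frozen estimate in Theorem 1 and the bus's own inverter output in Theorem 2. We let each bus anticipate both responses.

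First, bus $j$ keeps a *copy* $v_{ij}$ of $v_i$ for each $i\in\mathcal N_j$. The copies have weights $\theta_{ij}>0$ with $\sum_{j\in\mathcal N_i}\theta_{ij}=1$. Put

$$\Lambda:=\max_j\sum_{i\in\mathcal N_j}B_{ij}^2/\theta_{ij}.$$

Since a tree is bipartite, the entrywise absolute value $|B|$ is similar to $B$. Hence $|B|\pi=L\pi$ for some $\pi>0$. The *Perron weights* $\theta_{ij}=|B_{ij}|\pi_j/(L\pi_i)$ give

$$\sum_{i\in\mathcal N_j}\frac{B_{ij}^2}{\theta_{ij}}=\frac{L(|B|\pi)_j}{\pi_j}=L^2,$$

so $\Lambda=L^2$ for this choice. The locally computable weights $\theta_{ij}=|B_{ij}|/\sum_l|B_{il}|$ give $\Lambda\le4\max_iB_{ii}^2$.

Second, each bus computes its entry of the *look-ahead output*

$$\hat q(q,\lambda):=\mathcal P\{q-\tau(\nabla g(q)-\lambda)\},$$

which needs only its own voltage measurement.

Let $\mathcal E_k$ be the set of links available at iteration $k$. For now, an exchange over a link either succeeds in both directions or does not take place. The set $\mathcal A_k$ of buses that update their multipliers is arbitrary. For example, it may consist of the buses with an available link.

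Starting from $q^0\in\mathcal Q$, $\lambda^0=0$ and $v_{ij}=\mu_i$, *monotone HVC* (M-HVC) repeats three steps.

**(M1)** For each $i$, replace $v_{ii}$ and the copies $v_{ij}$ with $(i,j)\in\mathcal E_k$ by their $\theta$-weighted mean.

**(M2)** At all buses, set $q^{k+1}=q^k+\frac\alpha\tau\left(\hat q(q^k,\lambda^k)-q^k\right)$.

**(M3)** At each $j\in\mathcal A_k$, compute

$$r_j=\sum_{i\in\mathcal N_j}B_{ij}v_{ij}-\hat q_j(q^{k+1},\lambda^k)-w_j.$$

Add $\beta r_j$ to $\lambda_j$, and subtract $\beta r_jB_{ij}/\theta_{ij}$ from $v_{ij}$ for each $i\in\mathcal N_j$.

These steps preserve the identities

$$\sum_{j\in\mathcal N_i}\theta_{ij}v_{ij}=\mu_i-(B\lambda)_i,\qquad i\in\mathcal N. \tag{9}$$

Any other initialization with $q^0\in\mathcal Q$ that satisfies (9) is also allowed.

With all links available, (M1) reproduces (S1). Away from the VAR limits, (M2) reproduces (S2). As in HVC, a link carries two numbers in each direction per iteration. No bus waits for another.

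The correction of the copies is the separable majorization of De Pierro [9], also used in distributed learning [10]. Step (M2) has the form of the damped droop rule of [11].

### A. Convergence Analysis

Put $R:=\gamma X-I/\tau$, which is positive definite because $1/\tau<\gamma/L$. Define

$$\varphi(y):=\max_{p\in\mathcal Q}\Big\{y^\top p-\frac{\|p\|^2}{2\tau}\Big\},\qquad 
U(q,\lambda):=\tfrac12\|q\|_R^2+\varphi\big(\lambda-Rq-\nabla g(0)\big).$$

The function $\varphi$ is convex, and its gradient $\mathcal P\{\tau y\}$ is $\tau$-Lipschitz. Since $\tau(\lambda-Rq-\nabla g(0))=q-\tau(\nabla g(q)-\lambda)$, we obtain

$$\nabla_\lambda U=\hat q,\qquad \nabla_qU=R(q-\hat q). \tag{10}$$

Up to a constant, $-U$ is the forward-backward envelope [12] of the local problem $\min_{q\in\mathcal Q}g(q)-\lambda^\top q$. That envelope is normally used with a short step. Here the step $\tau$ exceeds the inverse of the smallest curvature of $g$. This makes $U$ jointly convex, so that the primal and dual updates can both decrease it.

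Let $Z$ be the affine space of states $z=(q,\lambda,\{v_{ij}\})$ that satisfy (9), with $q\in\mathbb R^N$. On $Z$, define the potential

$$V(z):=\tfrac12\sum_{i}\sum_{j\in\mathcal N_i}\theta_{ij}v_{ij}^2+w^\top\lambda+U(q,\lambda),\qquad V^\star:=\min_ZV.$$

Call an interval of iterations an *epoch* if every link is available and every bus is active at least once in it. These events need not be simultaneous.

**Theorem 3.** *Let*

$$0<\alpha<2\eta/\gamma,\qquad 0<\beta<2/(\Lambda+\tau). \tag{11}$$

*With the Perron weights, this includes all step-sizes in (3). For every sequence $(\mathcal E_k,\mathcal A_k)$, M-HVC has the following properties.*

*(a) The outputs stay in $\mathcal Q$, the potential never increases, and*

$$\tfrac12\|q^k-q^\star\|_R^2+\tfrac12\|B(\lambda^k-\lambda^\star)\|^2\le V(z^k)-V^\star. \tag{12}$$

*(b) The iterates converge, and $q^\infty$ minimizes $g(q)-q^\top\lambda^\infty$ over $\mathcal Q$.*

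*(c) There is a $\rho<1$, independent of the sequence, such that every epoch multiplies $V-V^\star$ by at most $\rho$. In particular, if every link and bus operates infinitely often, then $(q^k,\lambda^k)\to(q^\star,\lambda^\star)$.*

We need a descent estimate that does not depend on the length of an epoch. The next lemma adapts an induction familiar from the theory of products of projections in arbitrary order [13]. We write $\Pi_W$ for the orthogonal projection onto $W$.

**Lemma 2.** *Let $V$ be $\nu$-strongly convex with $H$-Lipschitz gradient on a finite-dimensional Euclidean affine space. Let $\mathcal W$ be a finite family of subspaces of its tangent space, and let $\kappa>0$. There is a constant $C$ with the following property. Suppose that $W_k\in\mathcal W$, that $z_k-z_{k-1}\in W_k$, and that*

$$V(z_{k-1})-V(z_k)\ge\kappa\|\Pi_{W_k}\nabla V(z_{k-1})\|^2,\qquad k=1,\dots,n. \tag{13}$$

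*Then, with $Y=W_1+\dots+W_n$,*

$$V(z_n)-\min_{z_0+Y}V\le C\,\big(V(z_0)-V(z_n)\big).$$

*Proof.* Put $\delta=V(z_0)-V(z_n)$, $Y_k=W_1+\dots+W_k$, and $\epsilon_k=V(z_k)-\min_{z_0+Y_k}V$. Thus $\epsilon_0=0$.

If $Y_{k+1}=Y_k$, then $\epsilon_{k+1}\le\epsilon_k$. Otherwise, let $u=\nabla V(z_k)$. Smoothness gives $\|\Pi_{Y_k}u\|^2\le2H\epsilon_k$, and (13) gives $\|\Pi_{W_{k+1}}u\|^2\le\delta/\kappa$.

The quadratic forms $\|\Pi_{Y_{k+1}}u\|^2$ and $\|\Pi_{Y_k}u\|^2+\|\Pi_{W_{k+1}}u\|^2$ have the same kernel. Only finitely many pairs of subspaces can occur, so the first form is at most a fixed constant $C_0$ times the second. Strong convexity now gives

$$\epsilon_{k+1}\le\frac{\|\Pi_{Y_{k+1}}u\|^2}{2\nu}\le\frac{C_0}{2\nu}\Big(2H\epsilon_k+\frac\delta\kappa\Big).$$

The dimension of $Y_k$ increases a bounded number of times. Hence $\epsilon_n\le C\delta$, with $C$ independent of $n$. ∎

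*Proof of Theorem 3.* We first identify the minimizer of $V$. We then verify (13) for each of the three steps.

By (9), $\lambda$ is an affine function of the copies. Moreover, $V$ is the sum of $\frac12\|q\|_R^2+\frac12\sum\theta_{ij}v_{ij}^2$ and a convex function. Thus $V$ is strongly convex on $Z$, and its gradient is Lipschitz.

The tangent space of $Z$ is spanned by three kinds of directions.

- *Output directions* change only $q$. The corresponding gradient is $R(q-\hat q)$.
- The *multiplier direction* of bus $j$ raises $\lambda_j$ by $1$ and lowers each $v_{ij}$ by $B_{ij}/\theta_{ij}$. By (10), the derivative along it is $-r_j$, evaluated at the current state.
- The *link direction* of an ordered pair $(i,j)$ of neighbors raises $v_{ii}$ by $1/\theta_{ii}$ and lowers $v_{ij}$ by $1/\theta_{ij}$. The derivative along it is $v_{ii}-v_{ij}$.

To see that they span, subtract output and multiplier directions from a tangent vector until its $q$ and $\lambda$ parts vanish. By (9), the remainder is a combination of link directions.

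By (2), all these derivatives vanish at $q=q^\star$, $\lambda=\lambda^\star$, $v_{ij}=v_i^\star$. This state is therefore the minimizer, and

$$V-V^\star\ge\tfrac12\|q-q^\star\|_R^2+\tfrac12\sum\theta_{ij}(v_{ij}-v_i^\star)^2.$$

Jensen's inequality and (9) yield (12). Also $\alpha/\tau<2\eta/(L+\eta)\le1$, so (M2) keeps $q$ in $\mathcal Q$.

Step (M1) minimizes $V$ exactly over the span of the directions of the available links. It satisfies (13) by smoothness.

In step (M2), let $\Delta=q^{k+1}-q^k$. By (10), $\nabla_qV=-(\tau/\alpha)R\Delta$. The matrices $R$ and $X$ commute, and $R+\tau R^2=\tau\gamma RX\preceq(\tau\gamma/\eta)R$. The smoothness of $\varphi$ then gives

$$V^+-V\le-\frac\tau\alpha\|\Delta\|_R^2+\frac12\Delta^\top(R+\tau R^2)\Delta\le-\tau\Big(\frac1\alpha-\frac\gamma{2\eta}\Big)\|\Delta\|_R^2. \tag{14}$$

In step (M3), different buses change different copies. Consequently,

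$$V^+-V\le-\beta\Big(1-\frac{\beta(\Lambda+\tau)}2\Big)\sum_{j\in\mathcal A_k}r_j^2. \tag{15}$$

Under (11), both (14) and (15) bound the decrease below by a positive multiple of the squared derivatives along a basis of the subspace used. Only finitely many subspaces occur, so (13) holds for all steps with a common $\kappa$. This proves (a).

The subspaces used in an epoch span the tangent space. Lemma 2 therefore gives (c) with $\rho=C/(1+C)$.

For (b), let $Y$ be the sum of the subspaces used infinitely often. From some step on, only these subspaces are used, and the iterates stay in one translate of $Y$. Divide the remaining steps into blocks, each of which uses all of these subspaces. By Lemma 2, the iterates converge to the unique minimizer of $V$ on that translate. The output directions belong to $Y$, so $q^\infty=\hat q(q^\infty,\lambda^\infty)$. This is the optimality condition asserted in (b). ∎

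**Remark 3** (The worst case). Under a total outage, part (b) shows that M-HVC reaches the same local optimum as A-HVC with the same frozen multipliers. Suppose that the local loop is at rest at some iteration. A total outage from then on leaves $V$ constant, and no other pattern gives a larger value. Measured by $V$, a total outage is therefore the worst case for M-HVC. We do not claim that the voltage mismatch itself is monotone.

**Remark 4** (Both changes are needed). The growth of the multipliers in Theorem 1(a) uses only that the output term in (S3) lies in $\mathcal Q$. The look-ahead output alone does not prevent it. Under the schedule of Theorem 2, (M1) coincides with (S1), so the copies alone do not prevent that instability.

The constant $\rho$ supplied by Lemma 2 is pessimistic. Under perfect communication there is an explicit rate.

**Proposition 1.** *Take the Perron weights, $\alpha=\eta/\gamma$ and $\beta=1/(L^2+\tau)$. Let all links and buses operate at every iteration, and let $V_k$ be the potential just after (M1) in iteration $k$. Then*

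$$V_{k+1}-V^\star\le\frac{V_k-V^\star}{1+\beta\eta^2}.$$

*Proof.* After (M1), the potential equals

$$\tilde V(q,\lambda)=\tfrac12\|\mu-B\lambda\|^2+w^\top\lambda+U(q,\lambda).$$

Put $u(q)=q-\hat q(q,\lambda^k)$ and $\omega=\alpha/\tau=\eta/(L+\eta)$. In the $R$-norm, $U(\cdot,\lambda^k)$ is convex with $(1/\omega)$-Lipschitz gradient $u$, and (M2) is a gradient step of length $\omega$. Co-coercivity gives $\|u(q^{k+1})\|_R\le\|u(q^k)\|_R$. By (14) and (15),

$$V_k-V_{k+1}\ge\tfrac\omega2\|u(q^{k+1})\|_R^2+\tfrac\beta2\|r\|^2.$$

The function $\tilde V$ is 1-strongly convex in the metric $\operatorname{diag}(R,B^2)$. Hence

$$V_{k+1}-V^\star\le\tilde V(q^{k+1},\lambda^k)-V^\star\le\tfrac12\|u(q^{k+1})\|_R^2+\frac{\|r\|^2}{2\eta^2}.$$

At a leaf $j$ with parent $i$, we have $\eta\le B_{jj}=1/x_{ij}$, so $L\ge2\eta$ by (1). Thus $\beta\eta^2\le\eta^2/L^2\le\omega$. Combining the two displays proves the claim. ∎

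When all inverters are saturated, synchronous HVC has a mode with factor $1-\beta\eta^2$. The guaranteed rate of M-HVC thus has the same order as the best rate that (3) permits for HVC in that case.

### B. Delays and One-Way Losses

The assumption of two-way exchanges can be removed by giving some weight to messages in transit, an idea also used in [8], [14].

Take the Perron weights and step-sizes satisfying (3). Choose $\varepsilon\in(0,1)$ so small that

$$\beta<\frac{2}{L^2/(1-\varepsilon)+\tau}.$$

For each ordered pair $(i,j)$ of neighbors, reduce the weight of $v_{ij}$ to $(1-\varepsilon)\theta_{ij}$. Give the remaining weight $\varepsilon\theta_{ij}$ to an extra copy of $v_i$, initially $\mu_i$. A packet carries this copy back and forth between $i$ and $j$.

Step (M1) is replaced by the following rule. On receiving a packet, a bus replaces the packet's copy and its own copy of $v_i$ by their weighted mean, and sends the packet back. It retransmits until the packet returns. Duplicates are discarded by sequence number. Steps (M2) and (M3), with the new weights, continue meanwhile.

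**Corollary 1.** *For this protocol, the conclusions of Theorem 3 hold under arbitrary delays and packet losses. Here an epoch is an interval in which every bus is active at least once and every packet is delivered at both ends of its link.*

*Proof.* Include the packet copies in (9) and in $V$. Each delivery minimizes $V$ exactly along the direction that shifts weighted value between two copies of $v_i$. Each $v_{ij}$ is joined to $v_{ii}$ through its packet. These directions therefore span all changes of the copies that preserve their weighted sums.

Step (M3) changes only copies held at buses, so (15) holds with $\Lambda\le L^2/(1-\varepsilon)$. The rest of the proof of Theorem 3 is unchanged. ∎

## V. Numerical Examples

The following values are evaluated from the formulas above. They are not simulation results.

### A. A Long Uniform Feeder

Let the feeder be a path whose lines all have reactance $x$. For $F=\mathcal N$ we have $K=B/\gamma$, so

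$$\Gamma(\mathcal N)=y^\top h_S,\qquad y:=-(B_{SS}+I/\gamma)^{-1}b.$$

On each side of $c$, index the entries of $y$ by their distance $n$ from $c$, and put $y_0=1$. They are nonnegative. Away from the ends of the feeder, they satisfy

$$(2+x/\gamma)\,y_n=y_{n-1}+y_{n+1}.$$

Let the distances from $c$ to both ends grow. Then $y_n\to t^n$, where $t\in(0,1)$ solves $t+1/t=2+x/\gamma$, and $h\to1$ at each fixed distance from $c$. By dominated convergence,

$$\Gamma(\mathcal N)\to\frac{2t}{1-t}=\sqrt{1+4\gamma/x}-1.$$

Thus, on a long feeder with slack limits, the threshold of Theorem 1(b) is $\gamma=3x/4$.

### B. The 21-Bus Test Feeder

The static tests of [1] use a uniform feeder with $N=20$. The step-size bounds reported there for $\gamma=0.5$ match a path with $1/x\approx3.9$ p.u.

Take $c=10$. The recursion above gives $y_1>0.47$ and $y_2>0.18$ on both sides of $c$. The corresponding entries of $h$ are $1,1$ downstream and $0.9,0.8$ upstream. Hence

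$$\Gamma(\mathcal N)>1.9\cdot0.47+1.8\cdot0.18>1.2.$$

By Remark 2, $\Gamma(F)>1$ for every $F$. For all step-sizes in (3), every nondegenerate optimum of this feeder is therefore unstable when bus 10 is slow enough.

The asynchronous test of [1] uses $\gamma=0.05$, $\alpha=0.005$ and $\beta=0.007$. Condition (8) then holds for every $\sigma\in[0.3,10]$, and the feeder has an eigenvalue near $0.57$. Whenever the VAR limits are slack, recurring total outages can destabilize this tuning.

Neither finding conflicts with the simulations of [1], which use equal activation probabilities or a single outage.

## VI. Conclusions

For HVC on a linearized radial feeder, a total outage is not the worst communication pattern. No choice of step-sizes in the synchronous range protects A-HVC against a sufficiently slow non-leaf bus, and recurring total outages can cause a second instability. Correcting the stored voltage estimates and using a look-ahead output removes both problems. The resulting controller converges under every link schedule with the synchronous step-sizes, and it reaches the HVC optimum unless some link or bus eventually stops operating.

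Our proofs assume constant loading and the linear model. Extensions to time-varying loads and to the nonlinear power flow remain open, as does the sharp contraction factor per epoch.
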